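# A three-to-one law for the empirically maximized Youden index with many biomarkers, with and without gold standard

Claude

*Autonomous unpublished manuscript*

**Abstract.** A biomarker combination that maximizes the empirical Youden index performs better on its training sample than on new patients. We determine this gap to first order. Consider $p$ biomarkers measured on $n_1$ diseased and $n_0$ healthy subjects. Put $N=n_0n_1/(n_0+n_1)$, and let $p\to\infty$ with $p/N\to0$. We impose smoothness, moment and nondegeneracy conditions, but no single index model. There is then a deterministic $\rho\asymp(p/N)^{2/3}$ such that the fitted rule falls short of the best linear rule by $(1+o_P(1))\rho$ in the population, and exceeds it by $(3+o_P(1))\rho$ on the training sample. If the coordinates complementary to the optimal score are nearly Gaussian, or are independent noise, then
$$\rho\sim\frac38\Big(\frac{4p^2}{\pi\Lambda N^2}\Big)^{1/3},$$
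where $\Lambda$ is the absolute second derivative of that score's ROC curve at the Youden point. The constant comes from the ground state energy of a spherical spin glass. We also give a tuning-free estimator of $\rho$. The results extend to an informative imperfect reference test that is independent of the biomarkers given disease status.

## 1 Introduction

A diagnostic rule is often built by comparing a weighted sum of biomarkers with a cutoff. The Youden index, sensitivity plus specificity minus one, is a standard criterion for choosing both the weights and the cutoff [1]. The same subjects are usually used to choose the rule and to report its accuracy.

Sun, Li and Zhou [2] proposed a two-stage method for this problem and proved consistency under a single index model, also with an imperfect reference test. In their simulations the testing index stayed below the training index, for their method and for simultaneous optimization of weights and cutoff. They left generalization as an open problem, along with relaxing the single index model. They also noted that uninformative biomarkers can make a rule worse.

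This raises a quantitative question. How far does the fitted rule lie below the best linear rule, and how far does its reported accuracy lie above? For smooth criteria in regular models the two distances agree to first order, which underlies Akaike's criterion. The empirical Youden index is a step function, and that theory does not apply.

We answer the question for the direct maximizer of the empirical index, over the whole range $1\ll p\ll N$. Under the regularity conditions of Section 3, both distances become deterministic, and their ratio is three to one. Under either of two further conditions we find them in closed form. To our knowledge, this is the first rigorous sharp constant for empirical minimization of a 0–1 loss over linear rules in the cube-root regime with growing dimension.

Section 2 gives notation and reviews earlier work. Section 3 states the results with a gold standard, and Section 4 treats an imperfect reference. Section 5 is a discussion. The proofs are in the appendices.

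## 2 Preliminaries

### 2.1 Notations

Let $T\in\mathbb R^p$ be the biomarkers and $D\in\{0,1\}$ the disease status. Let $F_d$ be the law of $T$ given $D=d$, with expectation $E_d$. We observe independent samples of sizes $n_d$ from $F_d$, with empirical laws $\widehat F_d$.

A linear rule is a half-space $H=\{\omega^\top T>c\}$, and $\mathcal H$ is the class of these rules. Define
$$J(H)=F_1(H)-F_0(H),\qquad \widehat J(H)=\widehat F_1(H)-\widehat F_0(H),$$
$$N=\frac{n_0n_1}{n_0+n_1},\qquad \lambda=\frac{n_0}{n_0+n_1},\qquad r=(p/N)^{1/3}.$$
Let $H^*$ maximize $J$ over $\mathcal H$, and put $J^*=J(H^*)$. Let $\widehat H$ be any measurable choice of rule with
$$\widehat J(\widehat H)\ge\max_{\mathcal H}\widehat J-o_P(r^2).$$
We call $J^*-J(\widehat H)$ the *regret*.

The class $\mathcal H$ is affine invariant. We may therefore choose coordinates $T=(U,X)$, with $X\in\mathbb R^{p-1}$, in which $H^*=\{U>0\}$. Put $\widetilde X=(1,X^\top)^\top$ and
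$$H_\theta=\{U>\theta^\top\widetilde X\},\qquad\theta\in\mathbb R^p.$$

All quantities may depend on $n=n_0+n_1$. Limits are taken with $p\to\infty$ and $p/N\to0$. Constants $C$ do not depend on $n$, and $\|\cdot\|$ is the Euclidean norm.

### 2.2 Existing results

**Fixed dimension.** The rule $\widehat H$ is a weighted maximum score estimator [3], and its coefficients converge at the cube-root rate [4]. For one parameter the limit is the maximizer $\tau$ of $B(t)-t^2$, where $B$ is a two-sided Brownian motion. Groeneboom's identity $E\max_t\{B(t)-t^2\}=3E\tau^2$ (see [5]) is a one-dimensional, in-expectation precursor of our law. Huang [6] studies the second-order bias of empirical risks, including cube-root problems, and corrects it by extrapolating from subsamples. Our correction in Section 3.3 uses the same idea.

**Growing dimension.** Mukherjee, Banerjee and Ritov [7] obtained the rate of the maximum score estimator up to logarithmic factors. Boucheron and Massart [8] proved concentration inequalities for the empirical excess risk. These results do not identify constants. Exact high-dimensional results are available for smooth convex losses such as the logistic loss [9, 10].

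**Tools.** Locating an estimator by maximizing an expected local supremum follows Chatterjee [11] and van de Geer and Wainwright [12]. Replacing a discrete optimization problem by a Gaussian spin glass follows Dembo, Montanari and Sen [13]. We use the ground state formula of Chen and Sen [14] and Jagannath and Tobasco [15]. High-dimensional Gaussian fields with isotropic increments were studied in [16, 17].

## 3 Main results

### 3.1 The three-to-one law

We assume the following for $d=0,1$.

**(A1)** Under $F_d$, $U$ has a conditional density $g_d(u\mid x)$ given $X=x$. The density and its first two derivatives in $u$ are bounded by $C$. We write $\dot g_d$ for the first derivative.

**(A2)** $E_d|t^\top\widetilde X|^3\le C\|t\|^3$ for all $t$.

**(A3)** $E_d\{g_d(0\mid X)|t^\top\widetilde X|\}\ge\|t\|/C$ for all $t$, and
$$V:=E_1\{\dot g_1(0\mid X)\widetilde X\widetilde X^\top\}-E_0\{\dot g_0(0\mid X)\widetilde X\widetilde X^\top\}\succeq I/C .$$

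**(A4)** For each $\epsilon>0$ there is $\delta>0$, independent of $n$, such that $J(H)\le J^*-\delta$ for every $H\in\mathcal H$ outside $\{H_\theta:\|\theta\|\le\epsilon\}$.

These conditions require neither a single index model nor that $H^*$ be optimal among nonlinear rules.

Define two norms on $\mathbb R^p$ by $|t|^2=t^\top Vt/2$ and
$$\nu(t)=\lambda E_1\{g_1(0\mid X)|t^\top\widetilde X|\}+(1-\lambda)E_0\{g_0(0\mid X)|t^\top\widetilde X|\}.$$
Both are equivalent to $\|\cdot\|$, uniformly in $n$. Let $W$ be the centered Gaussian field with
$$W(0)=0,\qquad \operatorname{Var}\{W(t)-W(s)\}=\nu(t-s).$$
It can be constructed as the white noise of the region $\{(u,x):u\text{ lies between }0\text{ and }t^\top\tilde x\}$. Put
$$w=p^{-1/2}E\sup_{|t|\le1}W(t),\qquad \rho=(w/4)^{4/3}(p/N)^{2/3}.$$

**Theorem 1.** *Suppose that (A1)–(A4) hold, $p\to\infty$ and $p/N\to0$. Then $w$ is bounded away from $0$ and $\infty$, and*
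$$\frac{J^*-J(\widehat H)}{\rho}\to_P1,\qquad \frac{\widehat J(\widehat H)-\widehat J(H^*)}{\rho}\to_P3 .$$

Let $e=\widehat J(H^*)-J^*$ be the sampling error of the fixed rule $H^*$. It has mean zero and variance at most $1/(4N)$. By Theorem 1, the gap between training and population performance is
$$\widehat J(\widehat H)-J(\widehat H)=4\rho+e+o_P(\rho).$$
Apart from $e$, three quarters of the gap is overstatement of what any linear rule can achieve. The remaining quarter is a real loss of accuracy.

The slope heuristics [18] take the optimism to be twice the empirical excess risk. For the Youden index the factor is $4/3$.

### 3.2 The constant

Let $f_d$ be the density of $U$ under $F_d$. Optimality of the cutoff gives $f_1(0)=f_0(0)=:f$. Put
$$\zeta=f_1'(0)-f_0'(0),\qquad \Lambda=\zeta/f^2 .$$
The ROC curve of $U$ has slope $f_1/f_0$, so its second derivative at the Youden point is $-\Lambda$. By (A1) and (A3), $f$ and $\zeta$ are bounded away from $0$ and $\infty$.

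Consider two alternative conditions.

**(B1)** Under each $F_d$, the law of $X$ has a density $h_d$ with respect to the standard normal law $\gamma$ on $\mathbb R^{p-1}$, and $\int h_d^2\,d\gamma\le C$.

**(B2)** $X$ is independent of $(U,D)$, and its coordinates are independent with mean $0$ and variance $1$.

Condition (B1) places no further restriction on how $U$ depends on $X$. Condition (B2) describes an informative score accompanied by $p-1$ uninformative biomarkers, which need not be Gaussian.

**Theorem 2.** *Under the assumptions of Theorem 1 and either (B1) or (B2),*
$$\rho=(1+o(1))\,\frac38\Big(\frac{4}{\pi\Lambda}\Big)^{1/3}\Big(\frac pN\Big)^{2/3}.$$

The biomarker distribution thus enters only through the curvature of one ROC curve at one point.

**Example.** Let $X$ be standard normal in both groups, and let $U\mid X\sim N(\pm m(X)/2,1)$, with the plus sign for $D=1$. Here $m$ is any measurable function with values in a fixed compact subset of $(0,\infty)$. The log likelihood ratio is $m(X)U$, so the single index model generally fails.

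Conditions (A1)–(A3) and (B1) are immediate. For (A4), let $\phi$ be the standard normal density. Then $|g_1-g_0|\ge\phi(u)|u|/C$. Small regret therefore forces $H\triangle H^*$ to have small standard normal measure. This in turn forces the normal vector and offset of $H$ to be close to those of $H^*$.

A constant $m$ gives the multivariate normal model with common covariance and Mahalanobis distance $m$. In that case $\Lambda=m/\phi(m/2)$.

### 3.3 Inference for the Youden index

Suppose that $n_0$ and $n_1$ are even, and split each group into two halves. Let $M$ be the maximum empirical index in the full sample. Let $M_1$ and $M_2$ be the maxima in the two half samples. Define
$$\widehat\rho=\frac{(M_1+M_2)/2-M}{3(2^{2/3}-1)} .$$
Let $\widehat\sigma^2=\sum_d\widehat F_d(\widehat H)\{1-\widehat F_d(\widehat H)\}/n_d$.

**Corollary 1.** *Under the assumptions of Theorem 1, $\widehat\rho/\rho\to_P1$, and*
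$$M-3\widehat\rho=J^*+e+o_P(\rho),\qquad M-4\widehat\rho=J(\widehat H)+e+o_P(\rho).$$
*The probability that $M\pm z_{1-\alpha/2}\widehat\sigma$ covers $J^*$ tends to $1-\alpha$ if $p=o(N^{1/4})$, and to $0$ if $p/N^{1/4}\to\infty$. The same interval centered at $M-3\widehat\rho$ has limiting coverage $1-\alpha$ whenever $p=O(N^{1/4})$.*

The regret of the fitted rule can therefore be estimated with vanishing relative error from three training indices. This holds even when the regret is much smaller than the standard error of $M$.

### 3.4 Comparison with two-stage rules

**Corollary 2.** *Under the assumptions of Theorem 1, suppose that a first stage returns a score $U-\widehat b^\top X$ with $\|\widehat b\|=o_P(r)$. The first stage may use the same data. Let $\widetilde H$ threshold this score at a cutoff maximizing $\widehat J$. Then*
$$J^*-J(\widetilde H)=o_P(\rho),\qquad \widehat J(\widetilde H)-\widehat J(H^*)=o_P(\rho).$$

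Any first stage with error $O_P(\sqrt{p/N})$ qualifies, and the resulting rule beats direct maximization by an unbounded factor in regret. Rank estimators attain the rate $\sqrt{p/n}$ in single index models under the conditions of [19]. We do not verify this rate for the smoothed estimator of [2].

## 4 When the reference test is imperfect

Suppose that subjects are grouped by a reference test $R$, which is independent of $T$ given $D$. Assume that its predictive values satisfy $\Delta=\mathrm{ppv}+\mathrm{npv}-1>0$. The groups now have sizes $n_1,n_0$ and laws
$$G_1=\mathrm{ppv}\,F_1+(1-\mathrm{ppv})F_0,\qquad G_0=(1-\mathrm{npv})F_1+\mathrm{npv}\,F_0 .$$
As in [2, 20], $G_1-G_0=\Delta(F_1-F_0)$. Redefine
$$\widehat J=\frac{\widehat G_1-\widehat G_0}{\Delta},\qquad N=\frac{\Delta^2n_0n_1}{n_0+n_1},\qquad \lambda=\frac{n_0\,\mathrm{ppv}+n_1(1-\mathrm{npv})}{n_0+n_1},$$
and $\widehat\sigma^2=\Delta^{-2}\sum_d\widehat G_d(\widehat H)\{1-\widehat G_d(\widehat H)\}/n_d$. Maximizing $\widehat J$ does not require knowing $\Delta$.

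**Theorem 3.** *With these definitions, Theorems 1 and 2 and Corollaries 1 and 2 remain valid. Their conditions, and the quantities $J$, $J^*$ and $\Lambda$, still refer to the true laws $F_0,F_1$. The value $\Delta$ may tend to zero, provided that $p/N\to0$.*

Theorem 2 now gives the exact first-order price of an imperfect reference. Suppose that group sizes are proportional to their population frequencies. Since $\operatorname{Cov}(R,D)=\Delta\operatorname{Var}(R)$,
$$N=n\operatorname{Var}(D)\operatorname{corr}(R,D)^2 .$$
Under (B1) or (B2), replacing the gold standard by $R$ therefore multiplies the regret by $\operatorname{corr}(R,D)^{-4/3}$.

Intervals for $J^*$ itself require $\Delta$. The ratio $\widehat\rho/M$ does not, and it estimates the relative regret $\rho/J^*$ with vanishing relative error.

## 5 Discussion

Under (A1)–(A4), direct maximization of the Youden index with many biomarkers overstates the attainable accuracy by three times the accuracy it loses. Under (B1) or (B2), both amounts are explicit functions of the number of biomarkers, the effective sample size and the ROC curvature.

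The results have four limitations:

- They are asymptotic, and we give no bound on how large $p$ and $N/p$ must be. For fixed $p$ the two distances stay random in the limit.
- They concern global maximizers, up to $o_P(\rho)$. A local search may fall short of this accuracy.
- Condition (A1) excludes panels made up entirely of binary biomarkers.
- The corrected interval is justified only for $p=O(N^{1/4})$. A larger range would need a bound on the $o_P(\rho)$ remainder.

## Appendix A. Proof of Theorem 1

All proofs use the setting of Section 4, so they also prove Theorem 3. A gold standard is the case $\mathrm{ppv}=\mathrm{npv}=1$. Note that
$$\sum_d\frac1{\Delta^2n_d}=\frac1N,\qquad \frac1{\Delta n_d}\le\frac1N,\qquad \sum_d\frac{N\,G_d}{\Delta^2n_d}=\lambda F_1+(1-\lambda)F_0. \tag{1}$$

### A.1 Local expansions

We have $F_d(H^*)-F_d(H_\theta)=E_d\int_0^{\theta^\top\widetilde X}g_d(u\mid X)\,du$. Expand the integrand using (A1) and (A2). The linear term of $J$ vanishes because $H^*$ is optimal. Hence
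$$J^*-J(H_\theta)=|\theta|^2+O(|\theta|^3). \tag{2}$$
In the same way, $F_d(H_\theta\triangle H_\vartheta)\le C|\theta-\vartheta|$, and
$$F_d(H_\theta\triangle H_\vartheta)=E_d\{g_d(0\mid X)|(\theta-\vartheta)^\top\widetilde X|\}+O(|\theta|^2+|\vartheta|^2).$$

Define
$$Z(\theta)=(\widehat J-J)(H_\theta)-(\widehat J-J)(H^*),\qquad Y(t)=Z(rt)/r^2 .$$
By (1), $Z(\theta)-Z(\vartheta)$ is a sum of independent centered terms bounded by $2/N$, with total variance at most $C|\theta-\vartheta|/N$. Since $Nr^3=p$, we also have, uniformly for bounded $t$ and $s$,
$$\operatorname{Var}\{Y(t)-Y(s)\}=\{\nu(t-s)+O(r)\}/p. \tag{3}$$

A ball of radius $A$ has a $\delta$-net of size at most $(3A/\delta)^p$ when $\delta\le A$. Dudley's entropy bound gives
$$E\sup_{|t|,|s|\le A,\ |t-s|\le\delta}|W(t)-W(s)|\le C\sqrt{p\,\delta\log(3A/\delta)} . \tag{4}$$
Thus $w\le C$. The unit ball contains $2^p$ points at mutual distance at least $1/2$, so Sudakov's inequality gives $w\ge1/C$. Finally, $\nu$ is homogeneous, so
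$$E\sup_{|t|\le A}W(t)=w\sqrt{pA}.$$

### A.2 Continuity and localization

**Lemma 1.** *If $r\le1/2$ and $r^3\le\eta\le a\le1$, then*
$$E\sup_{|\theta|,|\vartheta|\le a,\ |\theta-\vartheta|\le\eta}|Z(\theta)-Z(\vartheta)|\le C\sqrt{\frac{p\eta\log(3a/\eta)}N}+Cr^3\log^2(1/r).$$

*Proof.* Chain along nets of radii $\eta_k=2^{-k}\eta$, stopping when $\eta_k\in[r^3,2r^3)$. At level $k$ there are at most $\exp\{Cp\log(3a/\eta_k)\}$ links, each of length at most $3\eta_k$. By Bernstein's maximal inequality, their expected maximum increment is at most
$$C\sqrt{p\eta_k\log(3a/\eta_k)/N}+C(p/N)\log(3a/\eta_k).$$
There are $O(\log(1/r))$ levels, and the sum of these terms satisfies the stated bound.

It remains to bound increments over distances at most $2r^3$. We use the following inequality [21]. Let a class of functions be bounded by $1$, with second moments at most $\sigma^2\le1$. Suppose its $L^2$ covering numbers are at most $(A_0/\epsilon)^v$ under every probability measure, where $A_0\ge3$. Then the expected supremum of its centered sums over $k$ independent, identically distributed observations is at most
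$$C\Big\{\sqrt{k\sigma^2v\log(A_0/\sigma)}+v\log(A_0/\sigma)\Big\}.$$

Differences of half-space indicators satisfy the covering condition with $v=Cp$ and an absolute $A_0$. Apply the inequality to each group with $\sigma^2=\min(1,Cr^3)$, and divide by $\Delta n_d$. By (1), the result is at most $Cr^3\log(1/r)$. ∎

**Lemma 2.** *Let $\widetilde H$ be a data-dependent rule with $\widehat J(\widetilde H)\ge\widehat J(H^*)-O_P(r^2)$. Then, with probability tending to one, $\widetilde H=H_{\tilde\theta}$, where $|\tilde\theta|=O_P(r)$.*

*Proof.* The Vapnik–Chervonenkis bound gives $E\sup_{\mathcal H}|\widehat J-J|\le C\sqrt{p/N}\to0$. By (A4), $\widetilde H=H_{\tilde\theta}$ with probability tending to one, and $|\tilde\theta|\to_P0$. We may thus restrict to a fixed small ball on which the regret (2) is at least $|\theta|^2/2$.

Fix $L$, and suppose that $\widehat J(\widetilde H)\ge\widehat J(H^*)-Lr^2$. If $2^{j-1}r<|\tilde\theta|\le2^jr$ and $4^j\ge16L$, then
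$$\sup_{|\theta|\le2^jr}Z(\theta)\ge4^jr^2/16 .$$
By Lemma 1 with $\eta=a=2^jr$, this supremum has expectation at most $C2^{j/2}r^2$. Markov's inequality bounds the probability of the event by $C2^{-3j/2}$. Summing over large $j$ proves the claim. ∎

### A.3 The local supremum is asymptotically deterministic

**Lemma 3.** *For each fixed $A>0$, $\ \sup_{|t|\le A}Y(t)-w\sqrt A\to_P0$.*

*Proof.* Fix $\delta\in(0,A)$ and $B>0$. Let $S$ be a $\delta$-net of the ball, so that $\log\#S\le Kp$ with $K=\log(3A/\delta)$. Put $\beta=Bp$, and for $x\in\mathbb R^S$ define
$$\Psi(x)=\beta^{-1}\log\sum_{t\in S}e^{\beta x_t},\qquad \pi_t(x)=\partial\Psi/\partial x_t .$$
Then $0\le\Psi(x)-\max_tx_t\le K/B$, and $\pi(x)$ is a probability vector.

Let $v\in\mathbb R^S$, $\tau\in[0,1]$ and $\bar v=\sum_t\pi_t(x)v_t$. Jensen's inequality gives
$$\pi_t(x+\tau v)\le\pi_t(x)\,e^{\tau\beta(v_t-\bar v)}. \tag{5}$$
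The third derivative of $\tau\mapsto\Psi(x+\tau v)$ is $\beta^2$ times the third central moment of $v$ under $\pi(x+\tau v)$. Its absolute value is therefore at most
$$8\beta^2\sum_t\pi_t(x)\,|v_t|^3e^{\tau\beta(v_t-\bar v)}. \tag{6}$$

Write $Y=\sum_iy_i$ on $S$, where $y_i$ is the centered contribution of subject $i$. Put $\sigma_i^2=\max_t\operatorname{Var}y_i(t)$. By (1),
$$|y_i(t)|\le b:=2r/p,\qquad \sum_i\sigma_i^2\le CA/p .$$
For large $n$ we have $\beta b=2Br\le1$.

*Gaussian replacement.* Replace the $y_i$, one at a time, by independent centered Gaussian vectors with the same covariances. At step $i$, expand $\Psi$ around the sum $x$ of the other terms, which is independent of both versions of the $i$th term. The first- and second-order terms have equal expectations.

For $v=y_i$, the expectation of (6) is at most $C\beta^2b\sigma_i^2$, because $\beta|v_t-\bar v|\le2$. For its Gaussian counterpart, the same bound follows from the Cauchy–Schwarz inequality, $\operatorname{Var}(v_t-\bar v\mid x)\le4\sigma_i^2$ and $\sigma_i\le b$. Let $\Gamma$ be the Gaussian sum. Then
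$$|E\Psi(Y)-E\Psi(\Gamma)|\le C\beta^2b\sum_i\sigma_i^2\le CAB^2r\to0 .$$

*Concentration.* By (5),
$$|\Psi(Y)-\Psi(Y-y_i)|\le e^2\sum_t\pi_t(Y-y_i)\,|y_i(t)|.$$
The weights on the right are independent of $y_i$. The Efron–Stein inequality therefore gives
$$\operatorname{Var}\Psi(Y)\le e^4\sum_i\sigma_i^2\le CA/p\to0 .$$

*Gaussian comparison.* Let two centered Gaussian vectors of length $k$ have increment variances that differ by at most $\epsilon$. Chatterjee [22] proved that
$$\text{their expected maxima differ by at most }\sqrt{\epsilon\log k}. \tag{7}$$
By (3) and (7), $E\max_S\Gamma-p^{-1/2}E\max_SW=O(\sqrt{Kr})\to0$.

The three steps give
$$\Big|\max_SY-p^{-1/2}E\max_SW\Big|\le2K/B+o_P(1).$$
By Lemma 1 and (4), passing from $S$ to the ball changes each term by at most $C\sqrt{\delta\log(3A/\delta)}+o(1)$ in expectation. Let $n\to\infty$, then $B\to\infty$, and then $\delta\to0$. ∎

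### A.4 Completion of the proof

The supremum in Lemma 3 is monotone in $A$, and $w$ is bounded. The convergence is therefore uniform over $A$ in bounded intervals. By (2), uniformly for bounded $t$,
$$r^{-2}\{\widehat J(H_{rt})-\widehat J(H^*)\}=Y(t)-|t|^2+o(1). \tag{8}$$

Let $\psi(a)=w\sqrt a-a^2$. It is maximized at $a_*=(w/4)^{2/3}$. Since $w\sqrt{a_*}=4a_*^2$, we have $\psi(a_*)=3a_*^2$.

By Lemma 2, $\widehat H=H_{r\hat t}$ with $|\hat t|=O_P(1)$. Maximizing (8) over $|t|\le a_*$ gives the first inequality below. The bound $Y(\hat t)\le\sup_{|t|\le|\hat t|}Y(t)$ gives the second:
$$\psi(a_*)-o_P(1)\ \le\ r^{-2}\{\widehat J(\widehat H)-\widehat J(H^*)\}\ \le\ \psi(|\hat t|)+o_P(1).$$
Since $\psi''\le-2$, we have $\psi(|\hat t|)\le\psi(a_*)-(|\hat t|-a_*)^2$. Hence $|\hat t|-a_*\to_P0$, and the middle term equals $3a_*^2+o_P(1)$. By (2), the regret is $r^2\{a_*^2+o_P(1)\}$. As $\rho=a_*^2r^2$, both limits follow. ∎

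## Appendix B. Proof of Theorem 2

### B.1 The maximum of Lévy's Brownian field

**Lemma 4.** *Let $W^\circ$ be the centered Gaussian field on $\mathbb R^p$ with $W^\circ(0)=0$ and increment variance $\|t-s\|$. Then*
$$p^{-1/2}E\sup_{\|t\|\le1}W^\circ(t)\to(27/2)^{1/4}.$$

*Proof.* We use the ground state formula for spherical spin glasses [14, 15]. Let $\xi$ be a polynomial with nonnegative coefficients and $\xi(0)=0$. Consider a centered Gaussian field on the unit sphere of $\mathbb R^p$ with covariance $\xi(t^\top s)$. Its expected maximum, divided by $\sqrt p$, converges to
$$\mathcal E(\xi)=\inf_\varphi\frac12\Big[\xi'(0)\varphi(0)+\int_0^1\Big(\xi''\varphi+\frac1\varphi\Big)dq\Big]. \tag{9}$$
The infimum is over positive, continuous, nonincreasing, concave functions $\varphi$ on $[0,1]$. In [14, 15] the linear term appears as a deterministic external field of strength $\xi'(0)^{1/2}$. The random linear term used here gives the same limit, by rotation invariance and concentration of the norm of a Gaussian vector.

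*Reduction to polynomials.* Take
$$\xi(q)=2^{-1/2}\big(1-\sqrt{1-q}\,\big)=\sum_{k\ge1}a_kq^k .$$
The coefficients are positive and summable, and $2\{\xi(1)-\xi(t^\top s)\}=\|t-s\|$ on the sphere. The field with covariance $\xi$ thus has the same increments as $W^\circ$ there, and hence the same expected maximum.

Let $\xi_\ell$ be the truncation at degree $\ell$, and put $\epsilon_\ell=\sum_{k>\ell}a_k$. The field is a sum of independent fields with covariances $\xi_\ell$ and $\xi-\xi_\ell$. The second has increment variance at most $\min(\|t-s\|,4\epsilon_\ell)$. For large $\ell$, Dudley's bound shows that its expected supremum is at most
$$C\sqrt p\int_0^{2\sqrt{\epsilon_\ell}}\sqrt{\log(3/u^2)}\,du .$$
The integral tends to zero as $\ell\to\infty$. For the sphere it therefore suffices to find $\lim_\ell\mathcal E(\xi_\ell)$.

*Evaluation.* We have
$$\xi'(q)=2^{-3/2}(1-q)^{-1/2},\qquad\xi''(q)=2^{-5/2}(1-q)^{-3/2}.$$
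With $q_0=2/3$, we get $\xi'(q_0)=q_0\xi''(q_0)$, and $\xi'(q)/q$ decreases on $(0,q_0]$. Put
$$\mathcal E_*=\sqrt{q_0\xi'(q_0)}+\int_{q_0}^1\sqrt{\xi''}\,dq=6^{-1/4}+2\cdot6^{-1/4}=(27/2)^{1/4}.$$

For the upper bound, take $\varphi_*(q)=\xi''(\max(q,q_0))^{-1/2}$. This is a multiple of $\min\{1/3,\,1-q\}^{3/4}$, so it is nonincreasing and concave. Insert $\varphi_*+\epsilon$ in (9) for $\xi_\ell$, let $\epsilon\to0$, and use $\xi_\ell''\le\xi''$. This gives $\mathcal E(\xi_\ell)\le\mathcal E_*$.

For the lower bound, note that $\xi'(q)\ge q\,\xi'(q_0)/q_0$ on $[0,q_0]$, with equality at $q_0$. Integration by parts shows that every nonincreasing $\varphi$ satisfies
$$\xi'(0)\varphi(0)+\int_0^{q_0}\xi''\varphi\,dq\ \ge\ \frac{\xi'(q_0)}{q_0}\int_0^{q_0}\varphi\,dq .$$
Fix $\epsilon>0$. For large $\ell$, we have $\xi_\ell'(0)=\xi'(0)$ and $\xi_\ell''\ge(1-\epsilon)\xi''$ on $[0,q_0]$. Apply the arithmetic–geometric mean inequality on $[0,q_0]$ and on $[q_0,1]$ to get
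$$\mathcal E(\xi_\ell)\ge\sqrt{(1-\epsilon)q_0\xi'(q_0)}+\int_{q_0}^1\sqrt{\xi_\ell''}\,dq .$$
By monotone convergence, $\mathcal E(\xi_\ell)\to\mathcal E_*$.

*From the sphere to the ball.* For an integer $k$, consider the spheres of radii $j/k$, where $j=1,\dots,k$. By scaling, the unit sphere has the largest expected maximum. By Gaussian concentration, taking the maximum over all $k$ spheres adds at most $C\sqrt{\log k}$. By (4), passing to the ball adds at most $C\sqrt{p\log(3k)/k}$. Divide by $\sqrt p$, let $p\to\infty$, and then let $k\to\infty$. ∎

### B.2 Universality

Put $\kappa=2f/\sqrt{\pi\zeta}$, so that $\kappa^2=4/(\pi\Lambda)$.

**Lemma 5.** *Assume (B1) or (B2). For each small fixed $\epsilon>0$, the ball $\{|t|\le1\}$ is a union of $e^{o(p)}$ sets, on each of which*
$$\big|\,\nu(t-s)-\kappa|t-s|\,\big|\le C\epsilon .$$

*Proof under (B1).* Let $k$ be one of the four functions $g_d(0\mid x)h_d(x)$ and $\dot g_d(0\mid x)h_d(x)$. Each has bounded $L^2(\gamma)$ norm. Their means under $\gamma$ are $f$ and $f_d'(0)$, respectively. Pair the first two with $\chi(z)=|z|$ and the last two with $\chi(z)=z^2$.

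For orthonormal vectors $v_j$, the variables $\chi(v_j^\top X)$ are independent under $\gamma$. Bessel's inequality gives
$$\sum_j\operatorname{Cov}_\gamma\{k(X),\chi(v_j^\top X)\}^2\le C .$$
A maximal orthonormal family whose covariances exceed $\epsilon$ in absolute value thus has at most $C/\epsilon^2$ members. For unit vectors orthogonal to that family, the covariance is at most $\epsilon$ in absolute value.

Remove the four families and the intercept coordinate. This leaves a subspace $\mathcal L\subset\mathbb R^p$, of codimension at most $1+C/\epsilon^2$, on which
$$\nu(t)=\{f\sqrt{2/\pi}+O(\epsilon)\}\|t\|,\qquad |t|^2=\{\zeta/2+O(\epsilon)\}\|t\|^2 .$$
Hence $\nu(t)=\{\kappa+O(\epsilon)\}|t|$ on $\mathcal L$.

Partition the ball according to which cell of diameter $\epsilon$ contains the projection of $t$ on $\mathcal L^\perp$. The number of cells is bounded in terms of $\epsilon$. Within a cell, $t-s$ is within $\epsilon$ of $\mathcal L$. Both norms are $C$-Lipschitz, so the claim follows.

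*Proof under (B2).* Now $V=\zeta I$ and $\nu(t)=fE|t^\top\widetilde X|$. Let $I(t)$ consist of the intercept and the coordinates with $|t_i|>\epsilon$. It has at most $1+C/\epsilon^2$ elements.

Partition the ball according to $I(t)$ and to the cell of diameter $\epsilon$ that contains the corresponding subvector. The number of parts is polynomial in $p$. Within a part, $t-s$ is within $\epsilon$ of a vector $v$ with zero intercept and $\max_i|v_i|\le2\epsilon$. The $L^1$ Berry–Esseen bound [23] and (A2) give
$$\Big|E|v^\top\widetilde X|-\sqrt{2/\pi}\,\|v\|\Big|\le C\sum_i|v_i|^3/\|v\|^2\le C\epsilon .$$
The claim follows as before. ∎

To prove Theorem 2, let $W^\kappa$ be the field with $W^\kappa(0)=0$ and increment variance $\kappa|t-s|$. The norm $|\cdot|$ is Euclidean, so Lemma 4 gives
$$p^{-1/2}E\sup_{|t|\le1}W^\kappa(t)=(27\kappa^2/2)^{1/4}+o(1).$$

Both $W$ and $W^\kappa$ have bounded variance on the ball. By Gaussian concentration, the expected supremum of either field equals its largest expected supremum over the $e^{o(p)}$ sets of Lemma 5, up to $o(\sqrt p)$.

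In each of these sets, choose a $\delta$-net of size at most $(C/\delta)^p$. By (4) and (7), the expected suprema of the two fields over the set differ by at most
$$C\sqrt{p(\epsilon+\delta)\log(C/\delta)} .$$
Take $\delta=\epsilon$, let $n\to\infty$, and then let $\epsilon\to0$. This gives $w=(27\kappa^2/2)^{1/4}+o(1)$. Therefore
$$(w/4)^{4/3}=\Big(\frac{27\kappa^2}{512}\Big)^{1/3}+o(1)=\frac38\Big(\frac4{\pi\Lambda}\Big)^{1/3}+o(1).\qquad∎$$

## Appendix C. Proofs of the corollaries

*Proof of Corollary 1.* Halving both groups replaces $N$ by $N/2$ and leaves $\lambda$, $\nu$ and $w$ unchanged. Let $\widehat J_j$ be the empirical index in half sample $j$. By Theorem 1,
$$M_j=\widehat J_j(H^*)+3\cdot2^{2/3}\rho+o_P(\rho),\qquad M=\widehat J(H^*)+3\rho+o_P(\rho).$$
The average of $\widehat J_1(H^*)$ and $\widehat J_2(H^*)$ is exactly $\widehat J(H^*)$. Hence $\widehat\rho/\rho\to_P1$, and the two expansions follow.

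Each $f_d$ is Lipschitz and $f_d(0)\ge1/C$, so $G_d(H^*)$ is bounded away from $0$ and $1$. The error $e$ is therefore asymptotically normal, with variance $\sigma^2\asymp1/N$. Uniform convergence over $\mathcal H$ and Lemma 2 give $\widehat\sigma/\sigma\to_P1$. The coverage statements follow from $\rho/\sigma\asymp(p/N^{1/4})^{2/3}$. ∎

*Proof of Corollary 2.* Write $\widetilde H=H_{r\tilde t}$, with $\tilde t=(\tilde t_0,\widehat b/r)$. By Lemma 1 and (2), the rule with the same score and cutoff zero has empirical index $\widehat J(H^*)+o_P(r^2)$. Hence
$$\widehat J(\widetilde H)\ge\widehat J(H^*)-o_P(r^2),$$
and Lemma 2 gives $|\tilde t|=O_P(1)$.

Lemma 1 also gives $Y(\tilde t)=Y(\tilde t_0,0)+o_P(1)$. A bounded segment of the intercept axis has a $\delta$-net whose size does not depend on $n$. At each net point, $Y$ has variance $O(1/p)$ by (3). Another application of Lemma 1 shows that $Y\to_P0$ uniformly on the segment.

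Thus $Y(\tilde t)=o_P(1)$. By (8) and the lower bound above, $|\tilde t|^2=o_P(1)$. Both claims now follow from (2) and (8). ∎
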